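\documentclass[a4paper,12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newcommand{\A}{\mathscr{A}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\FFbar}{\overline{\mathbb{F}}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{PRalgorithm}{PR Algorithm}

\begin{document}

\title{A short proof of convergence for the predictive recursion marginal likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The predictive recursion marginal likelihood is an easily computed criterion for the structural parameter of a semiparametric mixture model. Martin and Tokdar showed that its normalized logarithm converges almost surely to the smallest Kullback--Leibler divergence between the true density and the model, and they bounded the rate. Their proof rests on a separate convergence theory for predictive recursion under mis-specification. We give a self-contained proof from one pointwise bound on the expected logarithmic increment of the mixing density. Integrated against the EM update, this bound produces a supermartingale. Integrated against a fixed density, it telescopes and gives the limit and the rate. The rate is sharpened from $O$ to $o$, and examples show that the conditions left implicit in the original statement cannot be dropped.

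\smallskip

\emph{Keywords and phrases.} EM algorithm; Kullback--Leibler divergence; marginal likelihood; mis-specification; mixture model; supermartingale.
\end{abstract}

\section{Introduction}
\label{S:intro}

Let $Y_1,Y_2,\ldots$ be independent observations from a density $m$ on $\Y$, to which we fit the semiparametric mixture
\[
m_{f,\theta}(y)=\int p(y\mid\theta,u)f(u)\,d\mu(u).
\]
Here $\theta\in\Theta$ is a structural parameter, $\mu$ is a $\sigma$-finite Borel measure on a separable metric space $\U$, and $f$ ranges over the set $\FF$ of probability densities with respect to $\mu$. At a given $\theta$, the predictive recursion of \citet{nqz} estimates $f$ in one pass through the data.

\begin{PRalgorithm}
Start from $f_{0,\theta}\in\FF$ and fixed weights $w_1,w_2,\ldots$ in $(0,1)$. For $i\geq1$, let $m_{i-1,\theta}$ be the mixture with mixing density $f_{i-1,\theta}$, and put
\begin{equation}
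\label{eq:pr}
f_{i,\theta}(u)=f_{i-1,\theta}(u)\Bigl[1+w_i\Bigl\{\frac{p(Y_i\mid\theta,u)}{m_{i-1,\theta}(Y_i)}-1\Bigr\}\Bigr].
\end{equation}
\end{PRalgorithm}

\citet{mt11} proposed basing inference about $\theta$ on $L_n(\theta)=\prod_{i=1}^n m_{i-1,\theta}(Y_i)$, the predictive recursion marginal likelihood. Their main result, their Theorem~2, compares
\begin{equation}
\label{eq:K}
K_n(\theta)=\frac1n\sum_{i=1}^n\log\frac{m(Y_i)}{m_{i-1,\theta}(Y_i)}
\quad\text{and}\quad
K^\star(\theta)=\inf_{f\in\FFbar}K(m,m_{f,\theta}),
\end{equation}
where $K(m,m')=\int m\log(m/m')\,dy$ and $\FFbar$ is the weak closure of $\FF$ among probability measures. It states that $K_n(\theta)\to K^\star(\theta)$ almost surely and, under further conditions, that the error is $O(a_n^{-1})$, where $a_n=w_1+\cdots+w_n$.

The existing proof has two layers. The first is the convergence theory for $m_{n,\theta}$. For a correctly specified model, \citet{tmg}, extending \citet{gt}, expand two divergences, one between mixing densities and one between mixtures. Each is split into a martingale, a drift and a remainder, and the six series are shown to converge. \citet{mt09} treat mis-specified models and obtain a rate, using the theorem of \citet{rs}. \citet{dm23} weaken the moment condition for special weights, and identify the limit through an analysis of the drift. The second layer transfers this theory to $K_n(\theta)$ by a martingale strong law of \citet{teicher}; \citet{dm25} follow the same route.

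In this paper we replace both layers by a short direct argument. Only the scalar logarithm of the bracket in \eqref{eq:pr} is ever expanded. The inequality behind the EM algorithm carries that expansion over to the mixtures, so the second expansion and its remainder disappear. The limit is identified in expectation, by comparison with an arbitrary fixed density. Hence the drift can be discarded, and mis-specified models and minimizers without a density need no separate treatment.

Section~\ref{S:em} derives the two deterministic inequalities that we need. Section~\ref{S:theory} states the theorem, which is proved in Appendix~1. The examples in Section~\ref{S:examples} concern the hypotheses and play no part in the proof.

\section{Connection with the EM algorithm}
\label{S:em}

From now on $\theta$ is fixed and omitted from the notation. Write
\[
\kappa(f)=K(m,m_f)-K^\star,\qquad
r_f(u)=\int\frac{p(y\mid u)}{m_f(y)}\,m(y)\,dy;
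\]
both are well defined and finite under the assumptions of Section~\ref{S:theory}. For $f\in\FF$, the product $r_ff$ is the average over $y\sim m$ of the posterior densities $p(y\mid u)f(u)/m_f(y)$. It is therefore a density, namely the population EM update of $f$.

For $f,g\in\FF$, the difference $\kappa(f)-\kappa(g)=\int m\log(m_g/m_f)\,dy$ can be bounded on both sides through $r_f$. Since $\log t\leq t-1$,
\begin{equation}
\label{eq:upper}
\kappa(f)-\kappa(g)\leq\int(r_f-1)\,g\,d\mu.
\end{equation}
For the other side, suppose that $g=e^{\Delta}f$ with $\Delta$ bounded below. Then $m_g(y)/m_f(y)$ is the posterior mean of $e^\Delta$ given $y$. By Jensen's inequality, its logarithm is at least the posterior mean of $\Delta$. Averaging over $y\sim m$ gives
\begin{equation}
\label{eq:lower}
\kappa(f)-\kappa(g)\geq\int\Delta\;r_ff\,d\mu.
\end{equation}

Neither inequality is new. The first expresses convexity of $\kappa$. The second is the usual reason why EM is monotone \citep{dlr}; see \citet{cmw} for mixing densities. They suit predictive recursion because the logarithmic increment $\Delta$ in \eqref{eq:pr} has conditional mean $w_i(r_{f_{i-1}}-1)$, up to order $w_i^2$. Through \eqref{eq:lower}, this means that $\kappa(f_i)$ nearly decreases on average. Through \eqref{eq:upper}, it means that $\int g\log(f_i/f_0)\,d\mu$ tends to grow while $g$ fits better than $f_i$. For suitable $g$, that integral is bounded above.

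The last idea is the entropy argument of \citet{gt} and \citet{tmg}, with an arbitrary $g$ in place of the true mixing density. Leaving $g$ free is standard in online learning. For finite $\U$ and constant weights, \eqref{eq:pr} is the Soft-Bayes algorithm of \citet{oll}, whose regret is bounded by the same telescoping, after \citet{cms}. For deterministic EM, related entropy arguments appear in \citet{ct} and \citet{akl}.

\section{Asymptotic theory}
\label{S:theory}

\subsection{Notation and preliminaries}

We use the symbols $m_f$ and $\kappa(f)$ also when $f$ is a probability measure without a density. For $g\in\FF$, let $D(g,f_0)=\int g\log(g/f_0)\,d\mu$. The following are the six assumptions of \citet{mt11}, at the fixed value of $\theta$.

\begin{assumption}
\label{as:iid}
The $Y_i$ are independent draws from $m$, and $K(m,m_f)<\infty$ for $f\in\FFbar$.
\end{assumption}

\begin{assumption}
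\label{as:w}
$a_n\to\infty$ and $\sum_n w_n^2<\infty$.
\end{assumption}

\begin{assumption}
\label{as:compact}
$\FFbar$ is weakly compact.
\end{assumption}

\begin{assumption}
\label{as:cont}
For every $y$, $p(y\mid\cdot)$ is a bounded continuous function on $\U$.
\end{assumption}

\begin{assumption}
\label{as:A}
$A=\sup_{u,v}\int\{p(y\mid u)/p(y\mid v)\}^2m(y)\,dy$ is finite.
\end{assumption}

\begin{assumption}
\label{as:B}
$B=\int m\log^2(m/m_{f^\star})\,dy$ is finite, where $f^\star$ attains the infimum in \eqref{eq:K}.
\end{assumption}

A minimizer exists by Assumption~\ref{as:compact} and the continuity of $\kappa$, shown in Step~1 of the proof. The zero sets of the functions $p(\cdot\mid u)$ agree up to $m$-null sets by Assumption~\ref{as:A}, so they are $m$-null by Assumption~\ref{as:iid}. Thus every mixture is positive and finite $m$-almost everywhere.

The recursion cannot put mass outside the support of its initial guess. We therefore record the usual convention on $f_0$ \citep[Section~3.3]{martin18}, which holds whenever $f_0>0$.

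\begin{assumption}
\label{as:support}
Some minimizer $f^\star$ is carried by the support of $f_0\,d\mu$.
\end{assumption}

\subsection{Main results}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:iid}--\ref{as:support} hold.
\begin{enumerate}
\item[(a)] $K_n\to K^\star$ almost surely.
\item[(b)] Suppose also that a minimizer $f^\star\in\FF$ satisfies $D(f^\star,f_0)<\infty$, that the weights are nonincreasing, and that $\sum_n a_nw_n^2<\infty$. Then $K_n-K^\star=o(a_n^{-1})$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Appendix~1.
\end{proof}

This is Theorem~2 of \citet{mt11}, with $o$ in place of $O$ and three implicit conditions written out. The first is Assumption~\ref{as:support}. The second is monotonicity of the weights in (b), which their proof invokes but their statement omits. The third concerns their requirement that $f^\star$ lie in the interior of $\FF$, a term that paper does not define. We read it as $D(f^\star,f_0)<\infty$, the finiteness on which the entropy argument of \citet{tmg} relies; it holds, for instance, if $f^\star/f_0$ is bounded. Section~\ref{S:examples} shows that the original conclusions fail if any one of the three conditions is dropped.

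Among the weights $w_n=(n+1)^{-\gamma}$, part (b) covers $2/3<\gamma\leq1$. The value $\gamma=2/3$ used in the examples of \citet{mt11} is covered by the following by-product.

\begin{theorem}
\label{thm:extra}
If the condition $\sum_n a_nw_n^2<\infty$ is omitted from Theorem~\ref{thm:main}(b), then $K_n-K^\star=o\{(nw_n)^{-1}\}$ almost surely. In particular, the rate $o(a_n^{-1})$ holds for $w_n=(n+1)^{-\gamma}$ with $1/2<\gamma<1$.
\end{theorem}

\begin{proof}
In the notation of Appendix~1, $\sum_i w_i\kappa_{i-1}$ has finite mean by \eqref{eq:regret} with $g=f^\star$, and the martingale $\sum_{i\leq n} w_iZ_i$ is bounded in $L^2$. Both series converge almost surely, so Kronecker's lemma gives $nw_n(K_n-K^\star)=w_n\sum_{i\leq n}(\kappa_{i-1}+Z_i)\to0$. For the stated weights, $nw_n/a_n\to1-\gamma$.
\end{proof}

\citet[Section~3.3]{dm25} also mention a sense in which the known rate can be improved, and we claim no priority for Theorem~\ref{thm:extra}.

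\section{Examples}
\label{S:examples}

\subsection{A poor initial guess}
\label{SS:guess}

If Assumptions~\ref{as:iid}--\ref{as:B} hold but Assumption~\ref{as:support} fails, then $\kappa$ has a positive minimum over the compact set of measures in $\FFbar$ carried by the support of $f_0\,d\mu$. Every $f_n$ lies in this set, so $\liminf K_n>K^\star$ almost surely by \eqref{eq:noise} below. Hence Assumption~\ref{as:support} is necessary for (a).

To study the rate, let $\U=\{0\}\cup\{1/k:k\geq1\}$, with $\mu(\{0\})=1/2$ and $\mu(\{1/k\})=2^{-k-1}$. Take $p(y\mid u)\propto e^{uy}$ on $\Y=[0,1]$, and $m=m_{f^\star}$ with $f^\star\equiv1$. Since $e^{-1}\leq p\leq e$, Assumptions~\ref{as:iid} and \ref{as:compact}--\ref{as:B} hold, with $K^\star=0$. Moreover $\FF=\FFbar$, so $f^\star$ is a strictly positive density in the topological interior of $\FF$. It is the only minimizer, by uniqueness of Laplace transforms, so compactness gives
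\[
\eps_k=\min\{\kappa(f):f(1/k)\leq1/2\}>0.
\]
Given numbers $t_k\geq0$, put $f_0(1/k)=e^{-7t_k}/2$ and place the remaining mass at $0$. Then $f_0>0$. Since $e^2-1<7$, the recursion gives $f_i\leq e^{7a_i}f_0$, and therefore
\begin{equation}
\label{eq:slow}
\kappa(f_i)\geq\eps_k\quad\text{whenever }a_i\leq t_k.
\end{equation}
By \eqref{eq:noise} and \eqref{eq:an}, if $\sum_n a_nw_n^2<\infty$ then $a_nK_n=(a_n/n)\sum_{i\leq n}\kappa(f_{i-1})+o(1)$ almost surely.

Now take $w_n=(n+1)^{-1}$, choose increasing $n_k$ with $a_{n_k}\geq k/\eps_k$, and set $t_k=a_{n_k}$. Then $a_{n_k}K_{n_k}\geq k-o(1)$, so the rate $O(a_n^{-1})$ fails almost surely. The interior condition must therefore relate $f^\star$ to $f_0$.

\subsection{Irregular weights}
\label{SS:weights}

In the same model take $t_k=k$, so that $D(f^\star,f_0)<\infty$. We build the weights in stages $j=1,2,\ldots$. Suppose that those chosen before stage $j$ sum to an integer $k-1$. Pick an integer $b\geq j/\eps_k$, and an integer $N$ larger than both $2^j(k+b)(1+b^2)$ and the number of earlier weights. Append $N$ weights equal to $1/N$, followed by $N$ weights equal to $b/N$.

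Stage $j$ adds at most $2^{-j}$ to each of $\sum w_n^2$ and $\sum a_nw_n^2$, so all hypotheses of (b) hold except monotonicity. At the end of the stage, $n\leq3N$ and $a_n\geq b$, while \eqref{eq:slow} gives $\kappa(f_{i-1})\geq\eps_k$ for at least $N$ indices $i\leq n$. Hence $a_nK_n\geq j/3-o(1)$ at these times, and the rate $O(a_n^{-1})$ again fails almost surely.

\section{Discussion}
\label{S:discuss}

The proof also yields the results on $m_n$ that \citet{mt11} import: Step~3 shows that $\kappa(f_n)\to0$, and Step~4 that $a_n\kappa(f_n)\to0$. The latter does not use monotonicity of the weights. Without monotonicity, (b) therefore survives with the rate $o(n^{-1}\sum_{i\leq n}a_i^{-1})$, which is still $o(a_n^{-1})$ if $w_n$ is of exact order $n^{-\gamma}$ with $2/3<\gamma\leq1$.

All statements are pointwise in $\theta$. For finite $\Theta$ this suffices to place the maximizer of $L_n$ eventually among the minimizers of $K^\star$, as in \citet[Theorem~3]{mt11}. We have not addressed uniform convergence over a compact $\Theta$.

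\appendix

\section*{Appendix 1: Proof of Theorem~\ref{thm:main}}

Besides \eqref{eq:upper}, \eqref{eq:lower} and basic integration theory, we use three textbook facts.
\begin{itemize}
\item Doob's theorem: a supermartingale $M_n$ with $\sup_n\E M_n^-<\infty$ converges almost surely to a finite limit \citep[Chapter~11]{williams}.
\item Kronecker's lemma: if $0<b_n\uparrow\infty$ and $\sum_n x_n/b_n$ converges, then $b_n^{-1}\sum_{i\leq n}x_i\to0$ \citep[Chapter~12]{williams}.
\item Weak convergence of probability measures on a separable metric space is metrizable, and the finitely supported ones are dense \citep[Section~II.6]{partha}.
\end{itemize}
Write $\kappa_n=\kappa(f_n)\geq0$, $r_n=r_{f_n}$, $a_0=0$ and $\A_n=\sigma(Y_1,\ldots,Y_n)$.

\medskip
\noindent\emph{Step 1: Reduction to $\kappa_n$.}
For probability measures $f$ and $g$, Jensen's inequality bounds $m_g(y)^2m_f(y)^{-2}$ by the mean of $p(y\mid u)^2p(y\mid v)^{-2}$ over independent $u\sim g$ and $v\sim f$. Together with $\log^2t\leq t^2+t^{-2}$, this gives
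\begin{equation}
\label{eq:ratio}
\int (m_g/m_f)^2\,m\,dy\leq A,\qquad \int \log^2(m_g/m_f)\,m\,dy\leq2A.
\end{equation}
Thus $\kappa$ is bounded. It is also weakly continuous: if $g_k\to f$, then $\log(m_{g_k}/m_f)$ tends to zero $m$-almost everywhere by Assumption~\ref{as:cont} and is bounded in $L^2(m)$, so it tends to zero in $L^1(m)$.

As in \citet{mt11}, let $Z_i=\log\{m(Y_i)/m_{i-1}(Y_i)\}-K(m,m_{i-1})$. These are martingale differences, and $\E Z_i^2\leq2B+4A$ by \eqref{eq:ratio}. The martingale $\sum_{i\leq n}i^{-2/3}Z_i$ is bounded in $L^2$, so it converges. By Kronecker's lemma, almost surely,
\begin{equation}
\label{eq:noise}
K_n-K^\star=\frac1n\sum_{i=1}^n(\kappa_{i-1}+Z_i)=\frac1n\sum_{i=1}^n\kappa_{i-1}+o(n^{-1/3}).
\end{equation}

\medskip
\noindent\emph{Step 2: One inequality, integrated twice.}
By \eqref{eq:pr}, $f_n=e^{\Delta_n}f_{n-1}$, where
\[
\Delta_n=\log\{1+w_n(h_n-1)\},\qquad h_n(u)=p(Y_n\mid u)/m_{n-1}(Y_n).
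\]
Let $\bar w=\max_n w_n$, which is less than $1$ because $w_n\to0$. For $x\geq-\bar w$,
\[
\log(1+x)\geq\frac{x}{1+x}\geq x-\frac{x^2}{1-\bar w}.
\]
Given $\A_{n-1}$, the nonnegative variable $h_n(u)$ has mean $r_{n-1}(u)$ and, by \eqref{eq:ratio}, second moment at most $A$. So, with $C=(A+1)/(1-\bar w)$,
\begin{equation}
\label{eq:key}
\E\{\Delta_n(u)\mid\A_{n-1}\}\geq w_n\{r_{n-1}(u)-1\}-Cw_n^2,\qquad u\in\U.
\end{equation}
Since $\Delta_n\geq\log(1-\bar w)$, expectations of $\Delta_n$ commute with integrals against densities.

First integrate \eqref{eq:key} against the $\A_{n-1}$-measurable density $r_{n-1}f_{n-1}$. By \eqref{eq:lower} and $\int(r_{n-1}-1)f_{n-1}\,d\mu=0$,
\[
\kappa_{n-1}-\E(\kappa_n\mid\A_{n-1})\geq w_n\int(r_{n-1}-1)^2f_{n-1}\,d\mu-Cw_n^2\geq-Cw_n^2.
\]
Hence $X_n=\kappa_n+C\sum_{j>n}w_j^2$ is a nonnegative supermartingale.

Next integrate \eqref{eq:key} against a fixed $g\in\FF$ with $D(g,f_0)<\infty$, apply \eqref{eq:upper}, and sum. The increments telescope:
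\[
\sum_{i=1}^n\int\Delta_i\,g\,d\mu=\int g\log(f_n/f_0)\,d\mu\leq D(g,f_0),
\]
because $D(g,f_n)\geq0$. Taking expectations,
\begin{equation}
\label{eq:regret}
\sum_{i=1}^n w_i\,\E\kappa_{i-1}\leq a_n\kappa(g)+D(g,f_0)+C\sum_{i=1}^n w_i^2.
\end{equation}

\medskip
\noindent\emph{Step 3: The limit.}
The means $\E X_n$ decrease to some $c\geq0$, and $\E\kappa_n\to c$ as well. Dividing \eqref{eq:regret} by $a_n\to\infty$ gives $c\leq\kappa(g)$ for every density $g$ bounded by a multiple of $f_0$. These densities form a convex set. Its weak closure contains the point mass at any $u$ in the support of $f_0\,d\mu$, as one sees by conditioning $f_0$ on shrinking balls around $u$. So the closure contains every probability measure on that support, including $f^\star$. By continuity, $c\leq\kappa(f^\star)=0$.

Doob's theorem and Fatou's lemma now give $X_n\to0$ almost surely. Hence $\kappa_n\to0$, and \eqref{eq:noise} proves (a).

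\medskip
\noindent\emph{Step 4: The rate.}
Under the hypotheses of (b), take $g=f^\star$ in \eqref{eq:regret}. Then $S=\sum_{i\geq1}w_iX_{i-1}$ satisfies
\[
\E S=\sum_{i\geq1}w_i\,\E\kappa_{i-1}+C\sum_{j\geq1}a_jw_j^2<\infty.
\]
The process $a_nX_n-\sum_{i\leq n}w_iX_{i-1}$ has increments $a_n(X_n-X_{n-1})$, so it is a supermartingale, and it is bounded below by $-S$. Therefore $a_nX_n$ converges almost surely. Its mean $\sum_{i\leq n}w_i\E X_n$ tends to zero by dominated convergence, since the $i$th term tends to zero and is at most $w_i\E X_{i-1}$. By Fatou's lemma, $a_nX_n\to0$ almost surely. This is a supermartingale form of Olivier's theorem on series with decreasing terms; see \citet{cm} for general results of this kind.

To pass to averages, write
\[
\frac{a_n}{n}\sum_{i=1}^nX_{i-1}=\frac1n\sum_{i=1}^n a_{i-1}X_{i-1}+\sum_{i=1}^n\frac{w_i+\cdots+w_n}{n}\,X_{i-1}.
\]
The first term on the right is the average of a null sequence. In the second, the coefficient of $X_{i-1}$ tends to zero and, the weights being nonincreasing, is at most $w_i$. Since $S<\infty$, this term tends to zero by dominated convergence. Thus $n^{-1}\sum_{i\leq n}\kappa_{i-1}=o(a_n^{-1})$ almost surely. Finally, the Cauchy--Schwarz inequality gives
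\begin{equation}
\label{eq:an}
a_n^2\leq2\sum_{i=1}^n a_iw_i\leq2\Bigl(na_n\sum_{i\geq1}a_iw_i^2\Bigr)^{1/2},
\quad\text{so that}\quad a_n=O(n^{1/3}).
\end{equation}
The error term in \eqref{eq:noise} is therefore $o(a_n^{-1})$ too, which proves (b). \qed

\end{document}
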